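\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\cF}{\mathbb{F}}
\newcommand{\cG}{\mathbb{G}}
\newcommand{\cH}{\mathbb{H}}
\newcommand{\cM}{\mathbb{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}

\title{Membership in a generated sublattice:\\ polynomial for implicational bases and partitions,\\ undecidable for rational subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
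\maketitle

\begin{abstract}
We study whether a closed set of a closure system can be obtained from given closed sets by meets and joins.
For a finite closure system given by an implicational base, we compute in polynomial time an implicational base of the generated sublattice (with the top added).
In particular, membership in the lattice generated by $k$ partitions of a $v$-element set is decidable in time $O(v^5+kv^3)$.
If only a polynomial time closure operator is given, the problem is NP-complete.

We then turn to the subspaces of a finite-dimensional vector space, given by their bases.
Over every fixed finite field the problem is EXPTIME-complete, even for a fixed number of generators.
Over the rationals it is undecidable: there are finitely many subspaces of some $\QQ^d$ for which no algorithm recognizes the subspaces obtainable from them by sums and intersections.
\end{abstract}

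\paragraph{Keywords}
Closure system, Extension, Implicational base, Generated sublattice, Partition lattice, Subspace lattice, Undecidability.

\section{Introduction}

A closure system $\cF$ is an extension of a closure system $\cH$ on the same set if $\cH$ is a sublattice of $\cF$. Every finite closure system has a largest extension \cite{AN}, which is described by its non-unitary implications \cite{GR}. Ennaoui, Maafa and Nourine \cite{EMN} considered this relation from the algorithmic side. They take a representation of $\cH$, by implications or by meet-irreducible sets, and look for a representation of the largest $\cF$.

Here we go in the opposite direction. We are given $\cF$ and some of its closed sets, and we look for the smallest $\cH$ that contains these sets and has $\cF$ as an extension. The corresponding decision problem is the following.

\begin{quote}
\textsc{Sublattice Membership}\\
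\emph{Input:} A closure system, and closed sets $G_1,\dots,G_k$ and $F$.\\
\emph{Question:} Is $F$ in the sublattice generated by $G_1,\dots,G_k$?
\end{quote}

Two cases are classical. The first is the lattice of partitions of a finite set. Every finite lattice embeds into such a lattice \cite{PT}, so lattices of partitions are to lattice theory what permutation groups are to group theory. Computation with permutation groups rests on the fact that membership is decidable in polynomial time \cite{Sims,FHL}. Four partitions can generate the whole partition lattice, so a generated sublattice is in general too large to be listed. Generating sets of partition lattices have been studied since the 1970s, by explicit constructions and by computer experiments on small sets; see \cite{CO,Czedli}.

The second case is the lattice of subspaces of a finite-dimensional vector space. The question is then whether a flat of a projective space can be constructed from given flats by spans and intersections alone. Three subspaces generate at most $28$ elements \cite{Dedekind}, and quadruples of subspaces were classified by Gelfand and Ponomarev \cite{GP}. To our knowledge, the complexity of membership was not known for partitions or for subspaces.

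\medskip

Our results are summarized in the following table. The ground set is finite and listed in the first three rows. In the last two, subspaces are given by their bases.

\begin{center}
\begin{tabular}{lll}
\hline
Closure system & Membership & \\
\hline
given by an implicational base & polynomial time & Theorem \ref{theo:algo}\\
partitions of a $v$-element set & time $O(v^5+kv^3)$ & Corollary \ref{cor:partitions}\\
given by a polynomial time closure operator & NP-complete & Theorem \ref{theo:np}\\
subspaces over a fixed finite field & EXPTIME-complete & Theorem \ref{theo:exp}\\
subspaces over $\QQ$ & undecidable & Theorem \ref{theo:undec}\\
\hline
\end{tabular}
\end{center}

The algorithm of the first two rows computes an implicational base. This also allows us to test whether given closed sets generate the whole lattice, and whether a map defined on the generators extends to a homomorphism. The EXPTIME-hardness holds for a fixed number of generators. The undecidability holds for a fixed dimension and a fixed list of generators, so that $F$ is the only input. Both lower bounds come from one construction, valid over every field, in which sums and intersections of subspaces simulate implications between vectors (Theorem \ref{theo:simulation}).

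\medskip

The closest earlier work is that of Kauer and Krupka \cite{KK}. They compute a generated sublattice from a formal context, which amounts to having the meet-irreducible sets as input. This gives no polynomial algorithm for partitions, where there are $2^{v-1}-1$ meet-irreducible elements. Membership in sublattices of powers of a fixed finite lattice is polynomial by the Baker--Pixley theorem \cite{BP}, and Cosmadakis \cite{Cos} solved the generator problem for finitely presented lattices in polynomial time. The word problem for modular lattices is undecidable \cite{Hut,Lip}, but it concerns all the models of a presentation. In our problem the subspaces are explicit, and any lattice term in them is evaluated by Gaussian elimination.

We use several known ideas. The iteration in our algorithm is the one used for lower bounded homomorphisms by McKenzie \cite{McK}; see also \cite{FJN}. There it runs over all minimal join covers, which can be exponentially many. We show that any implicational base can take their place, by a criterion modelled on the ideal-closed bases of \cite{EMN}. For partitions, the map that we compute is a lattice-valued distance as in J\'onsson \cite{Jon}. The invariant in our lower bounds is a bond in the sense of formal concept analysis \cite{GW}. Between vector spaces, bonds are known as transverse sets, and they need not be defined by bilinear equations \cite{BGM}.

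\section{Preliminaries}

Ground sets are finite until the end of Section \ref{sec:np}, and all vector spaces are finite-dimensional. For undefined terms see \cite{FJN,GW}.

\paragraph{Closure system}
A closure system on $S$ is a family $\cF$ of subsets of $S$, called closed sets, that contains $S$ and all intersections of its members. Its closure operator $\Phi$ sends $X\subseteq S$ to the smallest closed set containing $X$. The family $\cF$ is a lattice, with $F\wedge F'=F\cap F'$ and $F\vee F'=\Phi(F\cup F')$.

\paragraph{Implicational base}
A set $X$ satisfies the implication $L\rightarrow b$, where $L\subseteq S$ and $b\in S$, if $L\not\subseteq X$ or $b\in X$. The implication is unitary if $|L|=1$, and valid in $\cF$ if $b\in\Phi(L)$. A set $\Sigma$ of implications is an implicational base of $\cF$ if the closed sets are exactly the sets satisfying $\Sigma$. An implication with several conclusions stands for one implication per conclusion. Given $\Sigma$, the operator $\Phi$ is computable in polynomial time.

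\paragraph{Meet-irreducible sets}
A closed set other than $S$ is meet-irreducible if it is not the intersection of two larger closed sets. Every closed set is the intersection of the meet-irreducible sets containing it, the empty intersection being $S$.

\paragraph{Generated sublattice}
For a non-empty family $\cG\subseteq\cF$, we denote by $\gen{\cG}$ the smallest subfamily of $\cF$ that contains $\cG$ and is closed under $\wedge$ and $\vee$. We have $\gen{\cG\cup\{S\}}=\gen{\cG}\cup\{S\}$. This family is the smallest closure system that contains $\cG$ and has $\cF$ as an extension. Moreover $S\in\gen{\cG}$ if and only if $S=\bigvee\cG$. So adding $S$ to the generators does not affect the complexity of membership.

\paragraph{Notation}
In Sections \ref{sec:base} and \ref{sec:algo} we use the following.
\begin{itemize}
\item $\cF$ is a closure system on a set $S$ of $n$ elements, and $\Sigma$ is an implicational base of $\cF$.
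\item $\cG$ is a family of $k$ closed sets. Unless it is said to be arbitrary, it contains $S$. We put $O=\bigcap\cG$, which is the least element of $\gen{\cG}$.
\item A map $\sigma\colon S\to\cF$ is extended to subsets $L\subseteq S$ by
\[
\sigma(L)=O\vee\bigvee_{x\in L}\sigma(x).
\]
\end{itemize}

\section{Implicational base of the generated sublattice}\label{sec:base}

Every member of $\gen{\cG}$ is determined by the least members of $\gen{\cG}$ containing its elements. The next theorem shows that these least members can be recognized with one test per implication of $\Sigma$.

\begin{theorem}\label{theo:base}
Let $\sigma\colon S\to\cF$ be a map such that:
\begin{enumerate}
\item $x\in\sigma(x)$ and $\sigma(x)\in\gen{\cG}$ for all $x\in S$;
\item $\sigma(x)\subseteq G$ whenever $x\in G\in\cG$.
\end{enumerate}
Then $\sigma(x)$ is the least member of $\gen{\cG}$ containing $x$, for every $x$, if and only if
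\begin{equation}\label{eq:stable}
\sigma(b)\subseteq\sigma(L)\quad\text{for every } L\rightarrow b \text{ in }\Sigma .
\end{equation}
In this case $\Sigma\cup\{\emptyset\rightarrow O\}\cup\{x\rightarrow\sigma(x)\mid x\in S\}$ is an implicational base of $\gen{\cG}$.
\end{theorem}

\begin{proof}
Let $L\rightarrow b$ be in $\Sigma$. By condition 1, the set $\sigma(L)$ is in $\gen{\cG}$ and contains $L$. Being closed, it contains $b$. So \eqref{eq:stable} is necessary.

Conversely, assume \eqref{eq:stable}. For $F\in\cF$ with $O\subseteq F$, let
\[
F^\circ=\{x\in S\mid\sigma(x)\subseteq F\}\subseteq F .
\]
The set $F^\circ$ is closed. Indeed, if $L\rightarrow b$ is in $\Sigma$ and $L\subseteq F^\circ$, then $\sigma(b)\subseteq\sigma(L)\subseteq F$, so $b\in F^\circ$.

The implications in the statement define the family $\cH=\{F\in\cF\mid O\subseteq F,\ F^\circ=F\}$. It is closed under intersection, and it contains $\cG$ by condition 2. Let $F_1,F_2\in\cH$ and $F=F_1\vee F_2$. The closed set $F^\circ$ contains $F_1^\circ\cup F_2^\circ=F_1\cup F_2$, hence $F^\circ=F$. Thus $\cH$ is a sublattice and $\gen{\cG}\subseteq\cH$.

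On the other hand, every $F\in\cH$ equals $\sigma(F)$, which is in $\gen{\cG}$ by condition 1. So $\cH=\gen{\cG}$. Finally, a member of $\cH$ containing $x$ contains $\sigma(x)$.
\end{proof}

\section{Computing the generated sublattice}\label{sec:algo}

Algorithm \ref{algo} starts from a map satisfying the two conditions of Theorem \ref{theo:base}, and shrinks it until \eqref{eq:stable} holds.

\begin{algorithm}[ht]
\caption{Least members of $\gen{\cG}$, from $\Sigma$ and $\cG$.}\label{algo}
\Begin{
\For{$x\in S$}{$\sigma(x)\leftarrow\bigcap\{G\in\cG\mid x\in G\}$\;}
\While{some $L\rightarrow b$ in $\Sigma$ has $\sigma(b)\not\subseteq\sigma(L)$}{
$\sigma(b)\leftarrow\sigma(b)\cap\sigma(L)$\;}
\Return $\sigma$\;
}
\end{algorithm}

\begin{theorem}\label{theo:algo}
Given $\Sigma$ and $\cG$, an implicational base of $\gen{\cG}$ can be computed in polynomial time. Hence \textsc{Sublattice Membership} is polynomial for finite closure systems given by an implicational base.
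\end{theorem}

\begin{proof}
Conditions 1 and 2 of Theorem \ref{theo:base} hold after the first loop. An update preserves them, since $b\in\sigma(L)\in\gen{\cG}$. Each update strictly shrinks one of $n$ subsets of $S$, so there are at most $n^2$ updates. Finding the next one takes at most $|\Sigma|$ closure computations. At the end \eqref{eq:stable} holds and Theorem \ref{theo:base} applies.
\end{proof}

We identify a partition of a set $V$ with the set of unordered pairs contained in its blocks. The partitions then form a closure system on the pairs, with the implicational base
\[
\{ab,bc\}\rightarrow ac\qquad(a,b,c\in V\text{ distinct}).
\]

\begin{corollary}\label{cor:partitions}
Given $k$ partitions of a $v$-element set, after a preprocessing in time $O(v^5+kv^3)$, membership in the lattice that they generate can be tested in time $O(v^3)$.
\end{corollary}

\begin{proof}
We store a partition as an array of block labels. Meets, joins and comparisons then take time $O(v)$, and the first loop takes time $O(kv^3)$.

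We keep a list of implications to be tested, which initially holds all of them. An implication that passed its test can only become violated when $\sigma$ changes on its premise, and we then put it back on the list. There are $O(v^2)$ pairs. Each occurs in $O(v)$ premises, and its partition is refined fewer than $v$ times. So there are $O(v^4)$ tests, each taking time $O(v)$. A membership query takes $O(v^2)$ comparisons.
\end{proof}

\begin{example}
Let $V=\{1,2,3,4\}$. We write only the non-singleton blocks of a partition. Take the generators $12|34$, $23$, $134$ and $1234$. The first loop gives
\[
\sigma(12)=12|34,\quad\sigma(23)=23,\quad\sigma(34)=34,\quad\sigma(13)=\sigma(14)=134,\quad\sigma(24)=1234 .
\]
The implication $\{23,34\}\rightarrow24$ changes $\sigma(24)$ to $234$, after which \eqref{eq:stable} holds. The sublattice consists of the four generators, $34$, $234$ and the partition into singletons.
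\end{example}

Theorem \ref{theo:algo} applies in the same way to the quasiorders on a finite set, and to the subalgebras of a finite algebra given by its tables. It also settles two other basic questions about generators.

\begin{corollary}
Let $\cF$ and $\cF'$ be given by implicational bases. Let $\cG=\{G_1,\dots,G_k\}\subseteq\cF$ be arbitrary and let $G'_1,\dots,G'_k\in\cF'$. One can decide in polynomial time:
\begin{enumerate}
\item whether $\gen{\cG}=\cF$;
\item whether $G_i\mapsto G'_i$ extends to a lattice homomorphism $\gen{\cG}\to\cF'$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, test the membership of $\Phi(\emptyset)$ and of each $\Phi(\{x\})$.

For the second, take the ground sets $S$ and $S'$ disjoint. The union of the two bases is a base of $\{F\cup F'\mid F\in\cF,\ F'\in\cF'\}\cong\cF\times\cF'$. Let $\cH$ be the sublattice generated by the sets $G_i\cup G'_i$. The homomorphism exists if and only if distinct members of $\cH$ have distinct traces on $S$.

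Let $I$ be the top of $\cH$. We restrict the ground set to $I$, keep the implications whose premise lies in $I$, and add $I$ to the generators. Let $\sigma$ be the output of Algorithm \ref{algo}. We claim that the traces are distinct if and only if
\[
y\in\sigma(\sigma(y)\cap S)\quad\text{for all }y\in I\cap S'.
\]
The members $\sigma(\sigma(y)\cap S)\subseteq\sigma(y)$ of $\cH$ have the same trace, so the condition is necessary. Now assume that it holds, and let $W,W'\in\cH$ have the same trace. For $y\in W\cap S'$ we have $\sigma(y)\cap S\subseteq W\cap S\subseteq W'$, hence $y\in\sigma(\sigma(y)\cap S)\subseteq W'$. Thus $W\subseteq W'$, and $W=W'$ by symmetry.
\end{proof}

The same algorithm covers the case treated in \cite{KK}, where the input is the family $\cM$ of meet-irreducible sets. At each step we put $L_M=\{x\mid\sigma(x)\subseteq M\}$ and test the valid implications $L_M\rightarrow b$, for $M\in\cM$ and $b\in\Phi(L_M)$. Suppose that none is violated. Let $L\rightarrow b$ be any valid implication and let $M\in\cM$ contain $\sigma(L)$. Then $O\subseteq M$ and $L\subseteq L_M$, so $\sigma(b)\subseteq\sigma(L_M)\subseteq M$. Intersecting over these $M$ gives \eqref{eq:stable}.

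\section{Closure systems given by a closure operator}\label{sec:np}

Without either representation we may be unable to find a violated implication. The bound on the number of updates still holds, however.

\begin{lemma}\label{lem:short}
In a closure system on $n$ elements, every member of the sublattice generated by $k$ closed sets can be obtained from them by a sequence of $O(kn+n^3)$ meets and joins, in which earlier results may be reused.
\end{lemma}

\begin{proof}
Compute the join and the meet of the generators, restrict the ground set to their join, and add this join to the generators. Run Algorithm \ref{algo} with all valid implications. The first loop uses $O(kn)$ operations. There are at most $n^2$ updates, each using at most $n+1$ operations. Finally a member $F$ is obtained as $\sigma(F)$.
\end{proof}

The flats of a graph form a closure system on its edges. An edge is in $\Phi(X)$ if its ends are connected by a path in $X$. The flats of a complete graph are the partitions of its vertices, so the next theorem should be compared with Corollary \ref{cor:partitions}.

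\begin{theorem}\label{theo:np}
When the ground set is listed and the closure operator is computable in polynomial time, \textsc{Sublattice Membership} is in NP. It is NP-complete for the flats of graphs of treewidth at most two.
\end{theorem}

\begin{proof}
The sequence of Lemma \ref{lem:short} is a certificate. For the hardness, consider a CNF formula with variables $z_1,\dots,z_r$ and non-empty clauses $C_1,\dots,C_m$. For a literal $\lambda$, a \emph{$\lambda$-link} between two vertices is a path of length two through a new vertex, with both edges labelled $\lambda$. Our graph has two series-parallel components.
\begin{itemize}
\item The first has vertices $s_0,\dots,s_m$, a $\lambda$-link between $s_{j-1}$ and $s_j$ for each $\lambda\in C_j$, and an edge $p=s_0s_m$.
\item The second has vertices $t,t',t_1,\dots,t_r$, a $z_i$-link between $t$ and $t_i$ and a $\bar z_i$-link between $t_i$ and $t'$ for each $i$, and an edge $q=tt'$.
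\end{itemize}
For a set $\Lambda$ of literals, let $E(\Lambda)$ be the set of edges with a label in $\Lambda$. Let $P\subseteq\{p,q\}$. The closure of $E(\Lambda)\cup P$ contains no further labelled edge, since the middle vertex of any other link is isolated. It contains $p$ if and only if $p\in P$ or $\Lambda$ meets every clause. It contains $q$ if and only if $q\in P$ or $\Lambda$ contains two opposite literals.

The generators are $\{p,q\}$ and the flats $\Phi(E(\{\lambda\}))$. The target is $\{p\}$.

If $\Lambda$ is a satisfying assignment, then the join of the corresponding generators is $E(\Lambda)\cup\{p\}$. Its meet with $\{p,q\}$ is the target.

If the formula is unsatisfiable, then every $\Lambda$ that meets all clauses contains two opposite literals. So the flats $E(\Lambda)\cup P$ with $P\neq\{p\}$ form a sublattice. It contains the generators and not the target.
\end{proof}

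\section{Simulating implications by subspaces}\label{sec:sim}

The subspaces of a vector space $V$ over a field $K$ form a closure system on $V$. Its ground set is much larger than a description of the generators, so the previous sections give no polynomial bound. In this section we show that the subspaces generated by a short list can encode the closure of a vector under a large system of implications. The field $K$ is arbitrary.

\begin{definition}
A \textbf{linear rule} on a vector space $Z$ is a triple $\rho=(\alpha,\beta,\gamma)$ of injective linear maps from a vector space $Z_\rho$ to $Z$. It stands for the implications
\[
\{\alpha(u),\beta(u)\}\rightarrow\gamma(u)\qquad(u\in Z_\rho).
\]
For a finite set $\cR$ of linear rules and $v_0\in Z$, let $C(\cR,v_0)$ be the smallest subset of $Z$ that contains $v_0$, is closed under multiplication by scalars, and satisfies these implications.
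\end{definition}

The set $C(\cR,v_0)$ need not be closed under addition. The difficulty is to simulate it by sums and intersections without ever adding two of its vectors.

\begin{theorem}\label{theo:simulation}
Let $\cR$ be a set of $r$ linear rules on a space $Z$ of dimension $d$, and let $v_0\in Z\setminus\{0\}$. There are a space $V$ of dimension at most $(11r+12)d$, a family $\cG$ of at most $11r+13$ subspaces of $V$, and subspaces $W_v$ of $V$ for $v\in Z\setminus\{0\}$, such that
\[
W_v\in\gen{\cG}\iff v\in C(\cR,v_0).
\]
Bases of the members of $\cG$, and of $W_v$ for a given $v$, can be computed with a number of field operations polynomial in $r$ and $d$.
\end{theorem}

We give the construction, and prove the two directions in Propositions \ref{prop:complete} and \ref{prop:sound}.

\paragraph{Pairs of subspaces}
We take $V=X\oplus Y^*$, for two spaces $X$ and $Y$ defined below. For subspaces $A$ of $X$ and $B$ of $Y$, we write
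\[
[A,B]=A\oplus B^\perp ,
\]
where $B^\perp\subseteq Y^*$ is the annihilator of $B$. This subspace determines $A$ and $B$, and
\begin{equation}\label{eq:ops}
[A,B]\vee[A',B']=[A+A',\,B\cap B'],\qquad [A,B]\wedge[A',B']=[A\cap A',\,B+B'].
\end{equation}
A relation $R\subseteq X\times Y$ is \emph{transverse} if the row $\{y\mid(x,y)\in R\}$ is a subspace for every $x\in X$, and the column $\{x\mid(x,y)\in R\}$ is a subspace for every $y\in Y$.

\begin{lemma}\label{lem:transverse}
If $R$ is transverse, then the subspaces $[A,B]$ with $A\times B\subseteq R$ form a sublattice.
\end{lemma}

\begin{proof}
Let $A\times B$ and $A'\times B'$ be contained in $R$. The column of any $y\in B\cap B'$ contains $A$ and $A'$, hence $A+A'$. Likewise the row of any $x\in A\cap A'$ contains $B+B'$. We conclude by \eqref{eq:ops}.
\end{proof}

\paragraph{The generators}
We first add to $\cR$ the rule $(\mathrm{id}_Z,\mathrm{id}_Z,\mathrm{id}_Z)$. This does not change the set $C=C(\cR,v_0)$.

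Each rule $\rho=(\alpha,\beta,\gamma)$ receives five \emph{ports} $e_1,\dots,e_5$ of its own. A port $e$ carries an injective map $f_e\colon Z_\rho\to Z$, namely
\[
f_{e_1}=f_{e_2}=\alpha,\qquad f_{e_3}=f_{e_4}=\beta,\qquad f_{e_5}=\gamma .
\]
The construction treats the five ports alike, and any four of them will yield the fifth. Using each premise twice is what prevents a rule from being applied backwards. When $e$ and $\rho$ occur in the same formula, $e$ is a port of $\rho$.

Let $X_\rho$, $X_e$ and $Y_e$ be copies of $Z_\rho$, and let $Y_0$ be a copy of $Z$. We denote the copies of $u\in Z_\rho$ by $x_\rho(u)$, $x_e(u)$, $y_e(u)$, and the copy of $v\in Z$ by $y_0(v)$. Put
\[
X=\bigoplus_e X_e\oplus\bigoplus_\rho X_\rho,\qquad Y=Y_0\oplus\bigoplus_e Y_e ,
\]
where the sums run over all ports and all rules. Let $\pi\colon\bigoplus_e X_e\to Z$ be the linear map with $\pi(x_e(u))=f_e(u)$. It is onto because of the added rule. Define
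\begin{align*}
D_0&=\ker\pi, & E_e&=\{y_e(u)-y_0(f_e(u))\mid u\in Z_\rho\},\\
D_e&=\{x_e(u)-x_\rho(u)\mid u\in Z_\rho\}, & E_\rho&=\{y_{e_1}(u)+\dots+y_{e_5}(u)\mid u\in Z_\rho\},
\end{align*}
and, for $v\in Z\setminus\{0\}$,
\[
W_v=[\pi^{-1}(Kv),\,Ky_0(v)].
\]
The family $\cG$ consists of
\[
W_{v_0},\qquad[D_0,Y_0],\qquad[D_e,Y_e],\qquad[X_e,E_e],\qquad[X_\rho,E_\rho],
\]
for all ports $e$ and all rules $\rho$. There are at most $r+1$ rules, and $\dim Z_\rho\le d$. This gives the bounds of Theorem \ref{theo:simulation}, and the required bases are computed by Gaussian elimination.

From the definitions and the injectivity of $f_e$ we have
\begin{equation}\label{eq:disjoint}
D_0\cap X_e=D_e\cap X_e=D_e\cap X_\rho=0,\qquad E_e\cap Y_e=E_e\cap Y_0=0 .
\end{equation}

\begin{proposition}\label{prop:complete}
If $v\in C\setminus\{0\}$, then $W_v\in\gen{\cG}$.
\end{proposition}

\begin{proof}
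We have $W_{v_0}\in\cG$, and $W_{\lambda v}=W_v$ for $\lambda\neq0$. So it suffices to take a rule $\rho=(\alpha,\beta,\gamma)$ and $u\in Z_\rho\setminus\{0\}$, and to obtain $W_{\gamma(u)}$ from $W_{\alpha(u)}$, $W_{\beta(u)}$ and $\cG$. For a port $e$ of $\rho$, let
\begin{align*}
U_e&=[Kx_e(u),\,E_e+Ky_e(u)]=[Kx_e(u),\,E_e+Ky_0(f_e(u))],\\
U'_e&=[D_e+Kx_e(u),\,Ky_e(u)]=[D_e+Kx_\rho(u),\,Ky_e(u)].
\end{align*}
For $e\in\{e_1,\dots,e_4\}$, equations \eqref{eq:ops} and \eqref{eq:disjoint} give
\begin{align*}
W_{f_e(u)}\wedge[X_e,E_e]&=U_e,\\
U_e\vee[D_e,Y_e]&=U'_e,\\
U'_e\wedge[X_\rho,E_\rho]&=[Kx_\rho(u),\,E_\rho+Ky_e(u)].
\end{align*}
The meet of the four subspaces so obtained is $[Kx_\rho(u),B]$, where $B=E_\rho+\sum_{i\le4}Ky_{e_i}(u)$. A vector $\sum_{i\le5}y_{e_i}(t)+\sum_{i\le4}\lambda_iy_{e_i}(u)$ of $B$ lies in $Y_{e_5}$ if and only if $t=-\lambda_iu$ for all $i\le4$. Hence $B\cap Y_{e_5}=Ky_{e_5}(u)$. For $e=e_5$ we now get
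\begin{align*}
[Kx_\rho(u),B]\vee[D_e,Y_e]&=U'_e,\\
U'_e\wedge[X_e,E_e]&=U_e,\\
U_e\vee[D_0,Y_0]&=[D_0+Kx_e(u),\,Ky_0(\gamma(u))]=W_{\gamma(u)}.\qedhere
\end{align*}
\end{proof}

\paragraph{The invariant}
For the converse we build a transverse relation from $C$. A port $e$ is \emph{active at} $u\in Z_\rho\setminus\{0\}$ if $f_e(u)\in C$. This depends only on the line $Ku$.

\begin{property}\label{prop:four}
If four ports of a rule are active at $u$, then so is the fifth.
\end{property}

\begin{proof}
If the remaining port is $e_5$, this holds because $C$ satisfies the rule. Otherwise the remaining port carries the same map as one of the four active ports.
\end{proof}

A vector of $X$ or $Y$ is \emph{pure} if it is non-zero and lies in one of the summands $X_e$, $X_\rho$, $Y_0$, $Y_e$. The other non-zero vectors are \emph{mixed}. We attach a subspace $A(y)$ of $X$ to each pure $y\in Y$, and a subspace $B(x)$ of $Y$ to each pure $x\in X$:
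\begin{align*}
A(y_0(v))&=\begin{cases}\pi^{-1}(Kv)&\text{if }v\in C,\\ D_0&\text{otherwise,}\end{cases}\\
A(y_e(u))&=\begin{cases}D_e+Kx_e(u)&\text{if $e$ is active at }u,\\ D_e&\text{otherwise,}\end{cases}\\
B(x_e(u))&=\begin{cases}E_e+Ky_e(u)&\text{if $e$ is active at }u,\\ E_e&\text{otherwise,}\end{cases}\\
B(x_\rho(u))&=E_\rho+\sum_{e\text{ active at }u}Ky_e(u).
\end{align*}
The last sum runs over ports of $\rho$. These subspaces depend only on the lines $Ky$ and $Kx$. They will be the columns and rows of the pure vectors, and we first check that they are consistent.

\begin{lemma}\label{lem:pure}
For pure $x\in X$ and pure $y\in Y$, we have $x\in A(y)$ if and only if $y\in B(x)$.
\end{lemma}

\begin{proof}
We show that each condition holds exactly when, up to non-zero scalars on $x$ and on $y$, the pair $(x,y)$ is one of
\begin{equation}\label{eq:linked}
(x_e(u),y_0(f_e(u))),\quad(x_e(u),y_e(u)),\quad(x_\rho(u),y_e(u)),\qquad\text{with $e$ active at $u$.}
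\end{equation}
To this end we list the pure vectors in the four kinds of subspaces.
\begin{enumerate}
\item $A(y_0(v))$. If $v\notin C$, it has no pure vector, by \eqref{eq:disjoint}. If $v\in C$, its pure vectors are the $x_e(u)$ with $f_e(u)\in Kv\setminus\{0\}$.
\item $A(y_e(u))$. If $e$ is not active at $u$, it has no pure vector. Otherwise it consists of the vectors $x_e(t+\lambda u)-x_\rho(t)$. A pure one has $t=0$ or $t=-\lambda u$. So the pure vectors are the non-zero multiples of $x_e(u)$ and of $x_\rho(u)$.
\item $B(x_e(u))$. If $e$ is not active at $u$, it has no pure vector. Otherwise it consists of the vectors $y_e(t+\lambda u)-y_0(f_e(t))$. As $f_e$ is injective, the pure vectors are the non-zero multiples of $y_e(u)$ and of $y_0(f_e(u))$.
\item $B(x_\rho(u))$. It consists of the vectors $\sum_{e'}y_{e'}(t+\lambda_{e'}u)$, where $e'$ runs over the ports of $\rho$ and $\lambda_{e'}=0$ if $e'$ is not active at $u$. Suppose that such a vector is pure and lies in $Y_e$. Then $t=-\lambda_{e'}u$ for all $e'\neq e$, so the vector is a multiple of $y_e(u)$. If $t=0$, then $\lambda_e\neq0$ and $e$ is active. If $t\neq0$, then the four other ports are active, and so is $e$ by Property \ref{prop:four}. Thus the pure vectors are the non-zero multiples of the $y_e(u)$ with $e$ active at $u$.
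\end{enumerate}
Cases 1 and 2 give exactly the pairs \eqref{eq:linked}, and so do cases 3 and 4.
\end{proof}

The subspaces $A(y)$ and $B(x)$ also contain mixed vectors. The next lemma shows that these create nothing new.

\begin{lemma}\label{lem:mixed}
For a mixed $x\in X$, the set $\{0\}\cup\{y\text{ pure}\mid x\in A(y)\}$ is a subspace of $Y$. For a mixed $y\in Y$, the set $\{0\}\cup\{x\text{ pure}\mid y\in B(x)\}$ is a subspace of $X$.
\end{lemma}

\begin{proof}
Let $x$ be mixed. The space $A(y)$ lies in $\bigoplus_eX_e$ if $y\in Y_0$, and in $X_e\oplus X_\rho$ if $y\in Y_e$. Any two of these containing spaces have at most one summand in common. So the pure vectors $y$ with $x\in A(y)$, if there are any, all lie in one summand $Y_j$, where $j$ is $0$ or a port.

If $x\in D_j$, the set under consideration is $Y_j$. Suppose that $x\notin D_j$. For linearly independent $y,y'\in Y_j$ we have $A(y)\cap A(y')=D_j$. This is clear for $j=0$, and it follows from $D_e\cap X_e=0$ for $j=e$. Hence the set is a line.

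Now let $y$ be mixed. The space $B(x)$ lies in $Y_0\oplus Y_e$ if $x\in X_e$, and in $Y_{e_1}\oplus\dots\oplus Y_{e_5}$ if $x\in X_\rho$. Again, any two of these containing spaces have at most one summand in common. By the same argument, it suffices to show that $B(x)\cap B(x')=E_j$ for linearly independent $x,x'\in X_j$, where $j$ is a port or a rule.

For $j=e$ this follows from $E_e\cap Y_e=0$. For $j=\rho$, let $u,u'$ be linearly independent and suppose that
\[
\sum_{i\le5}\lambda_iy_{e_i}(u)-\sum_{i\le5}\mu_iy_{e_i}(u')\in E_\rho .
\]
Then $\lambda_iu-\mu_iu'$ does not depend on $i$. So all the $\lambda_i$ are equal, and $\sum_i\lambda_iy_{e_i}(u)\in E_\rho$, as required.
\end{proof}

\begin{proposition}\label{prop:sound}
If $v\in Z\setminus\{0\}$ and $W_v\in\gen{\cG}$, then $v\in C$.
\end{proposition}

\begin{proof}
Let $R$ be the set of pairs $(x,y)\in X\times Y$ satisfying at least one of the following:
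\[
x=0;\qquad y=0;\qquad x\text{ is pure and }y\in B(x);\qquad y\text{ is pure and }x\in A(y).
\]
The row of $0$ is $Y$. The row of a pure $x$ is $B(x)$, by Lemma \ref{lem:pure}. The row of a mixed $x$ is a subspace, by Lemma \ref{lem:mixed}. In the same way all columns are subspaces, and the column of a pure $y$ is $A(y)$. So $R$ is transverse.

We have $D_j\subseteq A(y)$ for every non-zero $y\in Y_j$, and $E_j\subseteq B(x)$ for every non-zero $x\in X_j$. Also $A(y_0(v_0))=\pi^{-1}(Kv_0)$. Thus every generator $[A,B]$ satisfies $A\times B\subseteq R$. By Lemma \ref{lem:transverse}, the same holds for every member of $\gen{\cG}$.

For $W_v$ this says that $\pi^{-1}(Kv)\subseteq A(y_0(v))$. Since $\pi$ is onto, $\pi^{-1}(Kv)$ is strictly larger than $D_0$. Therefore $v\in C$.
\end{proof}

This completes the proof of Theorem \ref{theo:simulation}.

\section{Membership in a lattice of subspaces}

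It remains to choose the rules. Over the rationals we use a theorem of Mihailova \cite{Mih}: the direct product of two free groups of rank two has a finitely generated subgroup whose membership problem is undecidable.

\begin{theorem}\label{theo:undec}
There are an integer $d$ and a finite family $\cG$ of subspaces of $\QQ^d$ such that no algorithm decides, given a basis of a subspace $W$ of $\QQ^d$, whether $W\in\gen{\cG}$.
\end{theorem}

\begin{proof}
The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group of rank two. Using block diagonal matrices, Mihailova's theorem therefore gives a finitely generated subgroup $H$ of $\mathrm{SL}_4(\mathbb{Z})$ for which it is undecidable whether a given matrix belongs to $H$.

Let $Z=\QQ\oplus\QQ^{4\times4}$ and $v_0=(1,\mathrm{Id})$. For each $h$ that is a generator of $H$ or the inverse of one, take the rule $(\mathrm{id}_Z,\mathrm{id}_Z,\gamma_h)$, where $\gamma_h(\lambda,M)=(\lambda,hM)$. For this set $\cR$ of rules,
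\[
C(\cR,v_0)=\{(\lambda,\lambda M)\mid\lambda\in\QQ,\ M\in H\}.
\]
Let $\cG$ be the family given by Theorem \ref{theo:simulation}. Then $M\in H$ if and only if $W_{(1,M)}\in\gen{\cG}$, and a basis of $W_{(1,M)}$ is computable from $M$.
\end{proof}

In particular, for this family $\cG$ the number of sums and intersections needed to construct a member of $\gen{\cG}$ is not bounded by any computable function of the length of its description.

Over a finite field we use rules with two different premises. Recall that alternating polynomial space equals EXPTIME \cite{CKS}.

\begin{theorem}\label{theo:exp}
There is a constant $k$ with the following property. For every fixed finite field $K$, \textsc{Sublattice Membership} for subspaces of $K^d$ given by their bases, with $d$ part of the input, is EXPTIME-complete, and it remains so with at most $k$ generators.
\end{theorem}

\begin{proof}
There are at most $|K|^{d^2}$ subspaces, so $\gen{\cG}$ can be listed in exponential time.

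Fix a one-tape alternating Turing machine that accepts an EXPTIME-complete language in polynomial space. Let $Q$ be its set of states and $\Gamma$ its alphabet. We make the usual assumptions that every transition moves the head, that each non-halting pair in $Q\times\Gamma$ has two transitions (possibly equal), and that the tape is erased before the unique accepting state is entered.

On a given input, the machine stays within $s\ge2$ cells, where $s$ is polynomial in the input length. We arrange these cells in a cycle and write a configuration as $(q,a_0,\dots,a_{s-1})$, with the head on $a_0$. Let $c_0$ be the configuration with the accepting state and a blank tape. The \emph{winning} configurations form the smallest set that contains $c_0$, every existential configuration with a successor in the set, and every universal configuration with both successors in the set. The input is accepted if and only if the initial configuration is winning.

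Let $Z=K^Q\oplus(K^\Gamma)^s$, and write $\varepsilon_q$ and $\varepsilon_a$ for the unit vectors. The \emph{code} of a configuration is the vector $(\varepsilon_q,\varepsilon_{a_0},\dots,\varepsilon_{a_{s-1}})$. Distinct configurations have non-proportional codes. Let $v_0$ be the code of $c_0$.

All rules have the domain $K\oplus(K^\Gamma)^{s-1}$, whose elements we write as $u=(\lambda,w_1,\dots,w_{s-1})$. For a non-halting pair $(q,a)$, let
\[
\gamma_{q,a}(u)=(\lambda\varepsilon_q,\lambda\varepsilon_a,w_1,\dots,w_{s-1}).
\]
For a transition $\tau$ that writes $b$ and enters the state $q'$, let
\[
\alpha_\tau(u)=\begin{cases}
(\lambda\varepsilon_{q'},w_1,\dots,w_{s-1},\lambda\varepsilon_b)&\text{if $\tau$ moves right,}\\
(\lambda\varepsilon_{q'},w_{s-1},\lambda\varepsilon_b,w_1,\dots,w_{s-2})&\text{if $\tau$ moves left.}
\end{cases}
\]
These maps are linear and injective. Let $\tau,\tau'$ be the transitions of $(q,a)$. If $q$ is universal, we take the rule $(\alpha_\tau,\alpha_{\tau'},\gamma_{q,a})$. If $q$ is existential, we take the rules $(\alpha_\tau,\alpha_\tau,\gamma_{q,a})$ and $(\alpha_{\tau'},\alpha_{\tau'},\gamma_{q,a})$. This gives a set $\cR$ of at most $2|Q||\Gamma|$ rules.

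We claim that $C(\cR,v_0)$ is the set $C'$ of scalar multiples of codes of winning configurations. For $u=(1,\varepsilon_{a_1},\dots,\varepsilon_{a_{s-1}})$, the vector $\gamma_{q,a}(u)$ is the code of $(q,a,a_1,\dots,a_{s-1})$, and $\alpha_\tau(u)$ and $\alpha_{\tau'}(u)$ are the codes of its successors. So $C'\subseteq C(\cR,v_0)$ by induction. Conversely, if $\alpha_\tau(u)$ is a non-zero multiple of a code, then $u$ is a non-zero multiple of some $(1,\varepsilon_{a_1},\dots,\varepsilon_{a_{s-1}})$. By the definition of winning configurations, $C'$ therefore satisfies all the rules. This proves the claim.

Theorem \ref{theo:simulation}, applied to the code $v$ of the initial configuration, is now a polynomial time reduction. It uses at most $k=22|Q||\Gamma|+13$ generators.
\end{proof}

Membership of a permutation in a permutation group is decidable in polynomial time. The situation is different for membership of a subgroup in a lattice of subgroups.

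\begin{corollary}
\textsc{Sublattice Membership} for subgroups of the symmetric group of degree $n$, each given by generating permutations, is EXPTIME-complete.
\end{corollary}

\begin{proof}
The subgroups form a closure system on $n!$ elements, with the implications $\emptyset\rightarrow1$ and $\{g,h\}\rightarrow gh$. So Theorem \ref{theo:algo} gives an exponential time algorithm. For the hardness, $d$ disjoint transpositions generate a group whose subgroups are the subspaces of a $d$-dimensional space over the two-element field, and Theorem \ref{theo:exp} applies.
\end{proof}

We have not tried to minimize the number of generators or the dimension. By Dedekind's theorem at least four generators are needed in Theorem \ref{theo:undec}.

\begin{question}
What is the least number of rational subspaces that generate a sublattice with an undecidable membership problem? Is membership decidable for four subspaces?
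\end{question}

\section{Conclusion}

A generated sublattice of a finite closure system is described by its least element and by unitary implications, and these can be found in polynomial time from any implicational base. This gives a polynomial membership test for lattices of partitions. With only a polynomial time closure operator, members still have short constructions, but deciding membership is NP-complete. For subspaces, sums and intersections simulate arbitrary systems of linear rules. Membership is then EXPTIME-complete over each finite field and undecidable over the rationals.

Besides the question above, we do not know the least dimension in which Theorem \ref{theo:undec} holds, nor whether membership in lattices of partitions is P-complete.

\end{document}
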